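\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}

\title{Hilbert Coreset Risk Bounds via the Area of a Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the transductive risk bound of Douglas, Kumar and Prasanth for Frank--Wolfe Hilbert coresets. Existing proofs pass through a nonlinear recursion of logistic type. Ours computes the area of one triangle in two ways and sums a telescoping inequality. The argument i) needs no auxiliary lemma, ii) gives the sublinear and geometric parts of the bound together, and iii) reaches the exponent announced in the theorem, which the original proof misses by one. We also show by examples that three points in the printed statement need correction.
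\end{abstract}

\section{Introduction}\label{intro}

A risk bound certifies the quality of a learned classifier. Classical bounds hold uniformly over a hypothesis class \cite{Vapnik} and say little about very large models. PAC-Bayesian bounds \cite{McAllester} instead average the risk over a posterior distribution on hypotheses, and can be informative even for deep networks \cite{DR}. They also have versions for the \emph{transductive} setting, where the risk is measured on a fixed finite sample \cite{Derbeko}.

Douglas, Kumar and Prasanth \cite{DKP} approach that setting through the Hilbert coresets of Campbell and Broderick \cite{CB}. Their main theorem bounds the expected full sample risk by the norm of a sparse weighted loss plus an explicit approximation error. All the difficulty lies in the error term, which combines an $m^{-1/2}$ rate with a geometric rate in the number $m$ of iterations. This paper makes three contributions.

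\begin{itemize}
\item We prove the error bound by plane geometry. The target, the current iterate and the selected vertex form a triangle, and the next error is an altitude of that triangle. The area formula then gives an inequality that telescopes.

\item We obtain the bound with the factor $\hat\beta^{-2(m-1)}$ stated in \cite{DKP}, for every $m\ge2$. The proof in \cite{DKP} ends with the weaker factor $\hat\beta^{-2(m-2)}$, which is also the one in \cite[Theorem 4.4]{CB}.

\item We correct the printed statement at three points where it is false: a square is missing from one definition, the case $m=1$ needs a different constant, and the weights must vary with the data distribution. Section~\ref{examples} gives a counterexample for each.
\end{itemize}

The closest earlier proof, and the simplest one of the combined bound known to us, is that of \cite[Theorem 4.4]{CB}, which \cite{DKP} adapts. It substitutes the optimal step size into the objective and estimates the angle at the \emph{iterate} by a technique of Gu\'elat and Marcotte \cite{GM}. It then rescales to a recursion $x_{t+1}\le\alpha x_t(1-x_t)$, which is handled by a separate lemma. Further lemmas treat the feasibility of the step and the relative interior of the polytope. We use the angle at the \emph{target}, and need neither the substitution nor these lemmas.

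Our ingredients come from the literature on the von Neumann--Gilbert algorithm, where the two rates are proved separately. Tracking the reciprocal squared error goes back to Dantzig's proof of the sublinear rate \cite{Dantzig}. An inscribed ball is used to obtain a geometric rate in \cite{GM,EF}. The area formula appears in algebraic form in Beck and Teboulle \cite{BT}, and Ramdas and Pe\~na \cite[Proposition 7]{RP} read the geometric rate off the sine of the angle at the target. Our addition is to keep all three terms in the squared length of the triangle's base. They supply the geometric rate, the sublinear rate and the missing unit in the exponent.

\section{Problem Formulation}\label{formulation}

We follow the notation of \cite{DKP}. Fix a full sample $\{(x_n,y_n)\}_{n=1}^N$, hypotheses $h(\theta,\cdot)$, a real-valued loss $l$, and a posterior $\nu$ on the parameter $\theta$. The functions $l_n(\theta):=l(h(\theta,x_n),y_n)$ are regarded as vectors of $L^2(\nu)$, with inner product $\inner{f}{g}:=\mathbf E_{\theta\sim\nu}[f(\theta)g(\theta)]$. They may be unbounded and of either sign. For $a\in\mathbb R^N$ write $L(a):=\sum_n a_nl_n$.

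The data distribution $p$ belongs to the convex hull $\mathcal D_{CH}^{(K)}$ of given probability vectors $\hat p^{(1)},\dots,\hat p^{(K)}$. Its \emph{expected full sample risk} is
\[
R_p(\nu):=\mathbf E_{\theta\sim\nu}\sum_{n=1}^N p_nl_n(\theta)=\inner{1}{L(p)}.
\]

\subsection{Hilbert Coresets and Their Constants}

A coreset for $p$ is a sparse vector $\tilde w\ge0$ for which $\norm{L(\tilde w)-L(p)}$ is small. Indices with $\norm{l_n}=0$ contribute nothing and are ignored. Put $L^{(i)}:=L(\hat p^{(i)})$ and
\begin{align}
\sigma^{(i)}&:=\sum_n\hat p^{(i)}_n\norm{l_n},
&\bar\eta&:=\max_{n,k}\left\lVert\frac{l_n}{\norm{l_n}}-\frac{l_k}{\norm{l_k}}\right\rVert,\label{consts}\\
(\eta^{(i)})^2&:=1-\frac{\norm{L^{(i)}}^2}{(\sigma^{(i)})^2},
&(\beta^{(i)})^2&:=1-\frac{(r^{(i)})^2}{(\sigma^{(i)}\bar\eta)^2}.\nonumber
\end{align}
Here $r^{(i)}\ge0$ is the distance from $L^{(i)}$ to the relative boundary of the feasible polytope $\conv\{\sigma^{(i)}l_n/\norm{l_n}\}_n$. Let $\hat\sigma,\hat\eta,\hat\beta$ be the maxima of $\sigma^{(i)},\eta^{(i)},\beta^{(i)}$ over $i$, and set
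\begin{equation}\label{Bm}
B_m:=\frac{\hat\sigma\,\hat\eta\,\bar\eta\,\hat\beta}
{\sqrt{\bar\eta^2\hat\beta^{-2(m-1)}+\hat\eta^2(m-1)}}.
\end{equation}
If $\sigma^{(i)}\bar\eta=0$, the initial weights of the algorithm below are already exact. We omit such $i$ from the maxima, and set $B_m=0$ if no $i$ remains.

The constant $\bar\eta$ is the diameter of the normalized losses, as it is in \cite{CB} and in the proof in \cite{DKP}. The displayed definition in \cite{DKP} squares only the left side of the equation for $\bar\eta$, which is a misprint.

\subsection{The Frank--Wolfe Construction}

The algorithm of \cite{DKP} runs the construction of \cite{CB} once for each $\hat p^{(i)}$. Ties are broken arbitrarily, and a run stops early if its error reaches zero.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1 (FW).} For each $i\in[K]$, with $z_n:=(\sigma^{(i)}/\norm{l_n})\mathbf 1_n$:
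\begin{enumerate}
\item Choose $f_0\in\argmax_n\inner{L^{(i)}}{L(z_n)}$ and set $\tilde w_0:=z_{f_0}$.
\item For $t=1,\dots,m-1$, choose $f_t\in\argmax_n\inner{L^{(i)}-L(\tilde w_{t-1})}{L(z_n)}$ and set
\[
\gamma_t:=\frac{\inner{L(z_{f_t}-\tilde w_{t-1})}{L^{(i)}-L(\tilde w_{t-1})}}
{\norm{L(z_{f_t}-\tilde w_{t-1})}^2},
\qquad
\tilde w_t:=(1-\gamma_t)\tilde w_{t-1}+\gamma_tz_{f_t}.
\]
\item Call the last iterate $\tilde w^{(i)}$.
\end{enumerate}
Return a pair $\{\tilde w^{(I)},\hat p^{(I)}\}$ with the largest error $\norm{L(\tilde w^{(I)})-L^{(I)}}$.
\end{minipage}}
\end{center}

Here $\mathbf 1_n$ is the $n$th coordinate vector, so each $\tilde w^{(i)}$ has at most $m$ nonzero entries. The formula for $\gamma_t$ makes $L(\tilde w_t)$ the orthogonal projection of $L^{(i)}$ onto the line through $L(\tilde w_{t-1})$ and $L(z_{f_t})$.

\section{Risk Bounds via the Area of a Triangle}\label{bounds}

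The main theorem of \cite{DKP} takes the following form. The prior mentioned there enters neither the algorithm nor the bound.

\begin{theorem}\label{main}
Let $\nu$ be any posterior with $l_1,\dots,l_N\in L^2(\nu)$, and run Algorithm 1 with the inner product of $\nu$ and $m\ge2$. The returned pair $\{\tilde w,p\}$ satisfies $\tilde w\ge0$ and
\begin{align}
|R_p(\nu)|&\le\norm{L(\tilde w)}+\norm{L(\tilde w)-L(p)}\label{ineqA}\\
&\le\norm{L(\tilde w)}+\frac{\hat\sigma\,\hat\eta\,\bar\eta\,\hat\beta}
{\sqrt{\bar\eta^2\hat\beta^{-2(m-1)}+\hat\eta^2(m-1)}}.\label{ineqB}
\end{align}
The same holds for every convex combination $p=\sum_i\lambda_i\hat p^{(i)}\in\mathcal D_{CH}^{(K)}$, with $\tilde w=\sum_i\lambda_i\tilde w^{(i)}$. For $m=1$ these statements hold with the fraction replaced by $\hat\sigma\hat\eta$.
\end{theorem}

In particular, a single coreset of at most $m$ points bounds the risk over the whole class:
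\begin{equation}\label{uniform}
\sup_{p\in\mathcal D_{CH}^{(K)}}|R_p(\nu)|\le\max_{i\in[K]}\norm{L(\tilde w^{(i)})}+B_m\qquad(m\ge2).
\end{equation}

Inequality (\ref{ineqA}) follows from $|\inner{1}{L(p)}|\le\norm{L(p)}$ and the triangle inequality. Inequality (\ref{ineqB}) is proved in the appendix, and its mechanism is as follows. If a triangle has sides $a,b$ meeting at an angle $\psi$, then the altitude $d$ from that corner satisfies
\[
\frac{\sin^2\psi}{d^2}=\frac1{a^2}+\frac1{b^2}-\frac{2\cos\psi}{ab}.
\]
In a Frank--Wolfe step, $a$ is the old error, $d$ is the new error, and $\psi\ge\pi/2$. The sine produces the geometric rate and the term $1/b^2$ produces the sublinear rate. The cosine term is needed only at the first step, where it gains one power of $\hat\beta$.

The argument works in any real Hilbert space. It therefore also proves the combined bound of \cite[Theorem 4.4]{CB}, and it applies to the random projections
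\[
u_n:=J^{-1/2}\big(l_n(\theta_1),\dots,l_n(\theta_J)\big),\qquad\theta_1,\dots,\theta_J\ \text{i.i.d.\ from }\nu.
\]
Write $u(a):=\sum_na_nu_n$. The concentration argument of \cite{CB,DKP} then gives the computable version of the bound.

\begin{theorem}\label{projected}
Suppose each $l_nl_k-\inner{l_n}{l_k}$ is sub-Gaussian under $\nu$ with variance parameter $\xi^2$. For $0<\delta<1$ put $\tau:=\sqrt{(2\xi^2/J)\log(2N^2/\delta)}$. Run Algorithm 1 on the vectors $u_n\in\mathbb R^J$ with $m\ge2$, and compute $B_m$ from these vectors. With probability at least $1-\delta$, all pairs $\{\tilde w,p\}$ formed as in Theorem~\ref{main} satisfy
\[
|R_p(\nu)|\le\big(\norm{u(\tilde w)}_2^2+\tau\norm{\tilde w}_1^2\big)^{1/2}
+\big(B_m^2+\tau\norm{\tilde w-p}_1^2\big)^{1/2}.
\]
\end{theorem}

\section{Examples and Limits of the Bounds}\label{examples}

The examples below show that each departure of Theorem~\ref{main} from the printed statement is necessary. They are not used in the proofs. Any finite family of Euclidean vectors occurs as a family of losses for a suitable finite parameter space and label set.

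\subsection{A Single Iteration}

Take $l_1,l_2$ orthonormal, $K=1$ and $p=(\frac12,\frac12)$. Then $\hat\sigma=1$, $\hat\eta=1/\sqrt2$ and $\hat\beta^2=3/4$. The error for $m=1$ is exactly $\hat\sigma\hat\eta$, which exceeds $B_1=\hat\sigma\hat\eta\hat\beta$.

\subsection{Dependence on the Data Distribution}

The printed statement can be read as using the returned weights for every $p\in\mathcal D_{CH}^{(K)}$. Let $l_1\equiv1$, let $l_2$ be the indicator of an event of probability $\frac14$, and take $\hat p^{(1)}=(\frac14,\frac34)$ and $\hat p^{(2)}=(\frac34,\frac14)$. Since $B_m\to0$ and $L^{(1)}\ne L^{(2)}$, no single $\tilde w$ satisfies (\ref{ineqB}) for both distributions when $m$ is large.

The maximum in (\ref{uniform}) is needed as well. Both polytopes here are segments, so both runs are exact for $m\ge2$ and the algorithm may return $I=1$. But $\norm{L^{(1)}}=\sqrt{19}/8$, while the risk under $\hat p^{(2)}$ is $13/16>\sqrt{19}/8$.

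\subsection{The Diameter}

Let $g_1,\dots,g_5\in\mathbb R^4$ be unit vectors with pairwise inner products $-\frac14$, and define the unit vectors
\[
l_j=\big(g_j/3,\ \sqrt8/3\big),\qquad l_{5+j}=\big(-g_j/9,\ -\sqrt{80}/9\big),\qquad j\in[5].
\]
Take $K=1$ and $p$ uniform on the first five indices, so that $\hat\sigma=1$ and $\hat\eta=\frac13$. Up to symmetry, the algorithm selects $l_1$ and then $l_6$. With $c:=\sqrt8/3+\sqrt{80}/9>1.9$, the reciprocal squared error for $m=2$ is $9+16/(9c^2)<9.5$. The misprinted definition would give $\bar\eta^2\le2$ and hence $B_2^{-2}\ge9.5$, so the bound would fail. The failure persists if the last five indices receive a small equal mass.

\section{Conclusions}

The Hilbert coreset risk bound follows from a variance identity, the area of a triangle and a telescoping sum. The proof gives slightly more than the theorem states: in (\ref{strong}) below, a geometric sum takes the place of the term linear in $m$. It would be interesting to know whether a spherical version of the argument similarly shortens the analysis of greedy geodesic coresets \cite{GIGA}.

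\appendix

\subsection{Proof of Theorem \ref{main}}

It remains to prove (\ref{ineqB}) and the nonnegativity of the weights. Fix one run $i$, and write $L,\sigma,\eta,\beta,r$ for its target and constants. Move the target to the origin by setting
\[
v_n:=\sigma\frac{l_n}{\norm{l_n}}-L,\qquad P:=\conv\{v_n\}_n,\qquad
e_t:=L(\tilde w_t)-L,\qquad E_t:=\norm{e_t}.
\]

\emph{The starting point.} The probabilities $q_n:=\hat p^{(i)}_n\norm{l_n}/\sigma$ satisfy
\[
\sum_nq_nv_n=0,\qquad\sum_nq_n\norm{v_n}^2=\sigma^2-\norm L^2=\sigma^2\eta^2.
\]
Thus $P$ contains $0$, and hence the ball of radius $r$ about $0$ in its linear span. Its diameter is $\Delta:=\sigma\bar\eta>0$, so $\norm{v_n}\le\Delta$ and $2r\le\Delta$. In particular $\beta^2=1-r^2/\Delta^2\ge\frac34$. The $v_n$ lie on a common sphere, so they are extreme points of $P$ and belong to its relative boundary. Since $e_0$ is the shortest of them,
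\begin{equation}\label{start}
r\le E_0\le\sigma\eta.
\end{equation}

\emph{One step.} Suppose $E_t>0$. The next selected vertex $v$ minimizes $\inner{e_t}{\cdot}$ over $P$, and $-re_t/E_t\in P$. Therefore
\begin{equation}\label{obtuse}
\inner{e_t}{v}\le-rE_t.
\end{equation}
Consider the triangle with corners $0,e_t,v$, noting that $\norm v\ge E_0>0$. Its angle $\psi$ at $0$ has $\cos\psi\le-r/\Delta$, so $\psi\ge\pi/2$ and $\sin\psi\le\beta$. The point $e_{t+1}$ is the foot of the altitude from $0$. It lies between $e_t$ and $v$ because $\psi\ge\pi/2$, so the weights stay nonnegative. Computing twice the area in two ways gives
\[
E_{t+1}\norm{e_t-v}=E_t\norm v\sin\psi\le\beta E_t\norm v.
\]
If $E_{t+1}=0$, the run is exact and there is nothing more to prove for it. Otherwise, expanding $\norm{e_t-v}^2$ and using (\ref{obtuse}) and $\norm v\le\Delta$ gives
\begin{equation}\label{step}
\frac{\beta^2}{E_{t+1}^2}\ge\frac{\norm{e_t-v}^2}{E_t^2\norm v^2}
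\ge\frac1{E_t^2}+\frac1{\Delta^2}+\frac{2r}{E_t\Delta^2}.
\end{equation}

\emph{Summation.} Let $m\ge2$. For $t\ge1$, discard the last term of (\ref{step}). For $t=0$, use $E_0\ge r$ and $2\ge\beta^{-2}$ to bound it below:
\[
\frac{2r}{E_0\Delta^2}\ge\frac{2(1-\beta^2)}{E_0^2}\ge\frac{\beta^{-2}-1}{E_0^2}.
\]
Multiply (\ref{step}) by $\beta^{-2(m-1-t)}$ and add over $t=0,\dots,m-2$. The sum telescopes to
\begin{equation}\label{strong}
\frac1{E_{m-1}^2}\ge\frac{\beta^{-2m}}{E_0^2}+\frac1{\Delta^2}\sum_{k=1}^{m-1}\beta^{-2k}
\ge\frac{\hat\beta^{-2m}}{\hat\sigma^2\hat\eta^2}+\frac{m-1}{\hat\sigma^2\bar\eta^2\hat\beta^2}
=\frac1{B_m^2},
\end{equation}
where we used $E_0\le\hat\sigma\hat\eta$, $\Delta\le\hat\sigma\bar\eta$ and $\beta\le\hat\beta\le1$.

So every run, including the returned one, has error at most $B_m$. For a convex combination,
\[
\norm{L(\tilde w)-L(p)}\le\sum_i\lambda_i\norm{L(\tilde w^{(i)})-L^{(i)}}\le B_m.
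\]
For $m=1$, use (\ref{start}) in place of (\ref{strong}).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{projected}}

Each $u_n^Tu_k$ is an average of $J$ independent copies of $l_nl_k$. It therefore differs from $\inner{l_n}{l_k}$ by more than $\tau$ with probability at most $2e^{-J\tau^2/(2\xi^2)}=\delta/N^2$. With probability at least $1-\delta$, none of these $N^2$ events occurs, and then
\[
\norm{L(a)}^2\le\norm{u(a)}_2^2+\tau\norm a_1^2\qquad\text{for all }a\in\mathbb R^N.
\]
Inequality (\ref{ineqA}) holds for arbitrary weights. Bound its two terms by taking $a=\tilde w$ and $a=\tilde w-p$. Finally, the preceding proof, applied in $\mathbb R^J$, gives $\norm{u(\tilde w-p)}_2\le B_m$.\hfill$\blacksquare$

\end{document}
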